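# Near-Optimal MAP Inference with Planar Interactions and Non-convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAP inference in pairwise Markov random fields where each vertex pays an arbitrary cost for its label and each edge pays for disagreement between its endpoints. Even on a weighted image grid, the standard guarantees are a factor of about 2 for the Potts model and a logarithmic factor for general metrics. We ask: *does planarity allow near-optimal inference when the vertex costs and edge weights are arbitrary?* We show that it does. On planar graphs with $n$ vertices and at most $L$ labels per vertex, a new deterministic algorithm, Anchored Separator Inference (ASI), gives a $(1+\varepsilon)$-approximation for every metric in time $n^{O(\log L/\varepsilon)}$. This is a polynomial-time approximation scheme for each fixed $L$. It extends to non-metric smoothness priors, to graphs excluding a fixed minor, and to constraints on label counts, which include minimum bisection. The main tool is a separator theorem that also embeds planar metrics into treewidth $O(\log n/\varepsilon)$ with expected distortion $1+\varepsilon$.

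## 1 Introduction

Many structured prediction tasks, such as segmentation, stereo matching and semi-supervised classification, are solved by minimizing an energy on a graph. Each vertex $v$ receives a label $x_v$ and pays a *hitting cost* $f_v(x_v)$, typically a negative log-likelihood. Each edge $e=uv$ pays a *movement cost* $c_e(x_u,x_v)$, which favors equal or similar labels. The best-known example is the ferromagnetic Potts model, $c_e(a,b)=w_e\mathbf 1[a\ne b]$. In vision the graph is a grid, and the weights vary widely because they depend on image contrast.

The classical guarantees make no use of the graph. Both $\alpha$-expansion [8] and LP rounding [22] give a factor of 2 for the Potts model. For an arbitrary metric on $L$ labels the factor is $O(\log L)$ [13, 22]. On general graphs, three labels already rule out an approximation scheme. On planar graphs, exact minimization is NP-hard [12], and to our knowledge the existence of an approximation scheme has remained open for every $L\ge3$.

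The usual planar technique is to discard an $\varepsilon$ fraction of the edges and solve what remains. Its error is $\varepsilon\sum_e w_e$. This is too large here, since a good labeling avoids cutting heavy edges and its energy can be far smaller than their total weight. We therefore ask: *can a planar problem be decoupled at a price proportional to the cost of the unknown optimum?*

Our starting point is an idea from online optimization. Lin, Goel and Wierman [25] consider hitting and movement costs along a time axis. Their algorithm, Synchronized Fixed Horizon Control, forces the trajectory through an anchor at regular intervals, which makes the intervals independent. A triangle inequality bounds the price of each anchor by the optimum's nearby costs, and averaging over the phase makes the total price small. Convexity plays no part. We carry this argument from a path to a planar graph.

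### Contributions of this paper

We identify two sufficient conditions, one on the graph and one on the movement costs, under which ASI is a $(1+\varepsilon)$-approximation (Theorem 1). The hitting costs are unrestricted. The result is *a polynomial-time approximation scheme for Potts and metric labeling on planar graphs with arbitrary weights and any fixed number of labels*. If $L$ is part of the input, the running time is quasi-polynomial, and we do not obtain polynomial time in that case.

The same algorithm handles prescribed label counts. In particular, it gives an approximation scheme for planar minimum bisection with exact balance (Corollary 1).

Our main technical result is an anchored separator theorem (Theorem 2). A planar instance can be split into balanced parts that interact through $O(\tau)$ anchors, at a relative price of $O(1/\tau)$. As in [25], we synchronize with period $\tau$ and a random phase. The new ingredient is the clock that measures the period. It runs slowly where anchoring is cheap and quickly where it is expensive. As a by-product, we obtain stochastic embeddings of treewidth $O(\log n/\varepsilon)$ (Corollary 2).

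### Related literature

Decompositions in the style of Baker [6] give additive guarantees for inference on minor-free graphs [20]. They also give approximation schemes for maximizing nonnegative potentials [15]. Neither controls the ratio to the minimum energy. With unrestricted pairwise terms, that ratio cannot be controlled on planar graphs even for three labels [24]. For Potts models, Lang, Sontag and Vijayaraghavan [23] prove exact recovery on stable instances.

Planar multiway cut has an approximation scheme [7], but it allows only one terminal per label and no other hitting costs. For planar bisection, the best guarantees we know are $O(\log n)$ with exact balance [27] and $1+\varepsilon$ with relaxed balance [14].

The work closest to our tools is that of Cohen-Addad, Le, Pilipczuk and Pilipczuk [11]. They embed minor-free metrics into polylogarithmic treewidth with expected distortion $1+\varepsilon$, using recursive balanced cuts with few portals. Chang et al. [10] reduce the width to $O(\log^3 n/\varepsilon)$ for planar graphs of polynomial aspect ratio. The known lower bound is $\Omega(\log n)$ [9]. Inference takes time exponential in the width, so these embeddings can give only quasi-polynomial algorithms. Polynomial time by this route requires closing that gap.

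Several of our ingredients are standard. Portals go back to Arora [5], and the combination of level cuts and tree paths goes back to Lipton and Tarjan [26]. Randomly shifted level cuts appear in [21]. The exchange of lengths and capacities is due to Räcke [27] and Andersen and Feige [3], and we implement it with the usual packing algorithm [17]. Archer et al. [4] applied embeddings of the input graph to metric labeling. Our clock is modeled on the quasihyperbolic metric [18].

## 2 Problem Formulation

An instance consists of a graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, and a finite label set $\Sigma$. Each vertex has a nonempty list $\Sigma_v\subseteq\Sigma$ of at most $L$ labels, where $L\ge2$. The energy of a labeling $x\in\prod_v\Sigma_v$ is

$$\mathcal E(x)=\sum_{v\in V}f_v(x_v)+\sum_{e=uv\in E}c_e(x_u,x_v).$$

The costs are nonnegative rationals, $c_e$ is defined on $\Sigma\times\Sigma$, and $\mathrm{OPT}=\min_x\mathcal E(x)$. Components can be solved separately, so we take $G$ to be connected.

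The algorithm also assigns auxiliary lengths $\ell_e>0$ to the edges. We write $d$ for their shortest-path metric and $B(z,r)=\{v:d(z,v)<r\}$ for the open ball. For an edge $e$ and a vertex set $Z$, $d(e,Z)$ is the distance to $Z$ from the nearer endpoint of $e$. The set of edges leaving $U\subseteq V$ is $\partial U$.

## 3 The limited power of geometry

A low-dimensional layout is not by itself enough for near-optimal inference. Two standard reductions show this, and they motivate the conditions of the next section.

**Proposition 1.** *Suppose $\mathrm P\ne\mathrm{NP}$ and $L=3$.*

*(i) The Potts model on subgraphs of the $2\times N\times N$ grid has no polynomial-time approximation scheme.*

*(ii) With unrestricted movement costs, no polynomial-time algorithm has a finite approximation ratio on planar graphs.*

*Proof.* For (i), we reduce from unweighted three-terminal cut, which has no approximation scheme [12]. Take an instance on $\{1,\dots,N\}$. Represent vertex $i$ by row $i$ of the upper layer together with column $i$ of the lower layer, joined at position $(i,i)$. Give these edges weight $2N^2$. Represent each edge $ij$, $i<j$, by the vertical edge at $(i,j)$, with weight 1. Restrict one vertex in each terminal's set to that terminal's label. Any 2-approximate labeling is constant on each set, and its energy equals the size of the corresponding cut.

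For (ii), take $f_v=0$ and $c_e(a,b)=\mathbf 1[a=b]$. Then $\mathrm{OPT}=0$ exactly when $G$ is 3-colorable, which is NP-hard to decide for planar graphs [16]. ∎

## 4 When do anchors help?

### 4.1 Sufficient Conditions

**Condition I: Path Separators.** *Given any positive edge lengths and nonnegative integer vertex weights (in unary), one can find in polynomial time at most $k$ paths $P_1,P_2,\dots$ and induced subgraphs $G_1,G_2,\dots$ such that:*

- *$G_j$ contains every vertex outside $P_1\cup\dots\cup P_{j-1}$, and $P_j$ is a shortest path in $G_j$;*
- *each component of $G-\bigcup_jP_j$ has at most half of the total weight.*

**Condition II: Smoothness.** *We are given a metric $\delta$ on $\Sigma$, weights $w_e>0$ and $\lambda\in(0,1]$ such that, for all labels $a,b,a',b'$,*

$$\lambda w_e\,\delta(a,b)\ \le\ c_e(a,b)\ \le\ c_e(a',b')+w_e\big(\delta(a,a')+\delta(b,b')\big).$$

Planar graphs satisfy Condition I with $k=3$ and $G_j=G$. Indeed, in any rooted spanning tree of a vertex-weighted planar graph, one can efficiently find three root paths whose removal leaves components of at most half the weight [26, 28]. We apply this to a shortest-path tree. It is the only fact about planarity that our algorithm uses.

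Abraham and Gavoille [1, Theorem 1] prove Condition I for graphs excluding a fixed minor, with unit vertex weights and with $k$ depending on the minor. Integer weights follow by attaching $n+2k+1$ pendant leaves per unit of weight. From now on $k$ is a constant.

Metric labeling, where $c_e=w_e\delta$, satisfies Condition II with $\lambda=1$. Non-metric priors, such as truncated quadratics, are covered as well. Suppose $c_e(a,b)\ge\lambda\max c_e$ whenever $a\ne b$. Then the condition holds with $\delta(a,b)=\mathbf 1[a\neq b]$ and $w_e=\max c_e$.

### 4.2 Anchored Separator Inference

The anchors of [25] are minimizers of the hitting costs. With arbitrary hitting costs, the minimizers say little about the optimum. We instead make each anchor an extra variable and enumerate its values. This is affordable when each subproblem sees only $O(\log n)$ anchors.

**Reroutings.** Every vertex is an *original variable*, located at itself. A *rerouting* adds *anchor variables*. Each has a location in $V$, takes labels from the list of that location, and has no hitting cost.

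The rerouting also replaces each edge $e=uv$ by a walk from $u$ to $v$ that contains one *marked* traversal of $e$ in that direction. The walk is divided into consecutive, possibly empty, subwalks called *links*. Each link has weight $w_e$ and joins two variables located at its ends. The first link starts at the original variable $u$, the last ends at the original variable $v$, and consecutive links share an anchor variable.

The *surrogate energy* $\widehat{\mathcal E}$ is the sum of the hitting costs and one term per link. A link of $e$ from variable $a$ to variable $a'$ contributes $c_e(x_a,x_{a'})$ if it contains the marked traversal, and $w_e\delta(x_a,x_{a'})$ otherwise. The *overload* of an edge $g$ is

$$b_g=\sum_{e\in E}w_e\cdot\#\{\text{unmarked traversals of }g\text{ in the walk of }e\}.$$

**Anchored separators.** Take lengths $\ell$, loads $q_e\ge0$ with $A=\sum_eq_e\ell_e$, an integer $\tau\ge1$, and the uniform distribution $\nu$ on a multiset of vertices. An *anchored separator* is a pair $X\subseteq E$, $Z\subseteq V$ such that

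- **(S1)** each component of $G-X$ is a single vertex or has $\nu$-mass at most $1/2$;
- **(S2)** $1\le|Z|\le C\tau$;
- **(S3)** $\sum_{e\in X}q_e\,d(e,Z)\le CA/\tau$.

Section 6 shows how to find one in polynomial time, for a constant $C\ge1$ that depends only on $k$.

Given $\eta\in(0,1]$, set $h=\lceil\log_2n\rceil$ and $\tau=\lceil8Ch/\eta\rceil$. The following subroutine builds a rerouting for given lengths $\ell$. A call receives a set $I$ of original variables, a set $S$ of anchor variables, and links with both ends in $I\cup S$. The first call has $I=V$, $S=\emptyset$, and one link for each edge. Every call computes distances and separators in the whole graph $G$.

> **Algorithm 1: Split**
>
> 1. If $|I|\le1$, create the bag $I\cup S$ and stop.
> 2. Let $q_g$ be the total weight of this call's links that traverse $g$, counted with multiplicity.
> 3. Find an anchored separator with $\nu$ uniform on $I$. If $S\neq\emptyset$, find another with $\nu$ uniform on the multiset of locations of $S$. Let $(X,Z)$ be their union.
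> 4. Create a set $\widetilde Z$ of new anchor variables, one located at each $z\in Z$. Create the bag $S\cup\widetilde Z$.
> 5. For each link that traverses an edge of $X$, pick one such traversal, of an edge $g$. At the endpoint of $g$ nearer to $Z$, insert an unmarked shortest round trip to a nearest $z\in Z$. Split the link in two at the new variable located at $z$.
> 6. Recurse once for each component $R$ of $G-X$. This call receives the variables of $I\cup S$ located in $R$, the links incident to those variables, and all of $\widetilde Z$.

Step 6 gives each link to exactly one child. An unsplit link avoids $X$, so its ends are located in one component. Each half of a split link has exactly one end in $I\cup S$.

Ideally, $\ell_e$ would be the amount by which the optimal labeling changes across $e$. We do not know the optimum, so ASI builds a family of reroutings in which no edge is overloaded on average. This family takes the place of the phases in [25].

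> **Algorithm 2: Anchored Separator Inference**
>
> 1. Set $\eta=\lambda\varepsilon/3$, $\Gamma=0$, and $p_e=1$ for every edge.
> 2. While $\Gamma<\lceil\log_2(2m)\rceil$:
>    - Run Split with lengths $\ell_e=p_e/w_e$.
>    - Minimize the surrogate energy by dynamic programming over the bags. Record the labels of the original variables.
>    - Set $r_e=b_e/(\eta w_e)$ and $\alpha=1/\max(1,\max_er_e)$.
>    - Update $p_e\leftarrow p_e(1+\alpha r_e)$ and $\Gamma\leftarrow\Gamma+\alpha$.
> 3. Return the recorded labeling of least energy.

## 5 Near-optimal inference

**Theorem 1.** *Suppose Conditions I and II hold, and let $\varepsilon\in(0,1]$. ASI returns a labeling $x$ such that, for every labeling $y$,*

$$\mathcal E(x)\le\sum_vf_v(y_v)+(1+\varepsilon)\sum_{e=uv}c_e(y_u,y_v).$$

*In particular, $\mathcal E(x)\le(1+\varepsilon)\,\mathrm{OPT}$. The running time is $n^{O(\log L/(\lambda\varepsilon))}$ times a polynomial in the input size.*

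For Potts and metric costs $\lambda=1$, so the exponent depends neither on the spread of the weights nor on the label metric. It involves only the list size $L$, and not $|\Sigma|$. For example, a constant number of candidate labelings over a large label set can be fused near-optimally in polynomial time.

The proof uses three lemmas. The first bounds the price of anchoring by the movement of the comparator along the detours.

**Lemma 1.** *Let $x$ be the restriction to $V$ of a minimizer of a surrogate energy. For every labeling $y$,*

$$\mathcal E(x)\le\min\widehat{\mathcal E}\le\mathcal E(y)+\sum_{g=uv\in E}b_g\,\delta(y_u,y_v).$$

*Proof.* Fix $e=uv$, and let its marked link run from $a$ to $a'$. For any assignment $x$ to all the variables, Condition II gives

$$c_e(x_u,x_v)\le c_e(x_a,x_{a'})+w_e\big(\delta(x_u,x_a)+\delta(x_{a'},x_v)\big).$$

By the triangle inequality along the other links of $e$, the right side is at most the contribution of $e$ to $\widehat{\mathcal E}$. This proves the first inequality.

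For the second, extend $y$ by giving each anchor variable the label of its location. The marked link of $e$ contributes at most

$$c_e(y_u,y_v)+w_e\big(\delta(y_a,y_u)+\delta(y_v,y_{a'})\big).$$

Each $\delta$ term here, and each $\delta$ term of another link of $e$, compares the labels at the two ends of a subwalk. These subwalks partition the unmarked traversals of the walk of $e$. Apply the triangle inequality along each subwalk and sum over $e$. ∎

The second lemma shows that the recursion keeps both the bags and the detours small.

**Lemma 2.** *Split runs in time polynomial in the input size and $\tau$. Its bags have size at most $6C\tau$ and form a tree decomposition of the graph of variables and links. Moreover,*

$$\sum_eb_e\ell_e\le\eta\sum_ew_e\ell_e.\tag{1}$$

*Proof.* By (S1), a child receives at most $\max(|I|/2,1)$ original variables. The recursion therefore has depth at most $h$. At each depth, at most $n$ calls recurse, and each has at most $n$ children. Each edge ends up with at most $2^h\le2n$ links, and its walk has $O(n^2)$ traversals. The running time follows.

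At most $h$ variables of $S$ share a location, since each ancestor creates at most one there. By (S1) and (S2), a child receives at most $\max(|S|/2,h)+2C\tau$ anchor variables. Since $h\le\tau$, induction gives $|S|\le4C\tau$. This bounds the bag size.

Arrange the bags along the recursion tree. An original variable occurs in exactly one leaf bag. An anchor variable occurs in the bag where it is created and in the bags of the descendants to which it is passed, and these form a subtree. Each final link has both ends in a leaf bag. So the bags form a tree decomposition.

Now consider a call whose links have total weighted length $A=\sum_gq_g\ell_g$. The links that pick $g$ in Step 5 have total weight at most $q_g$. By (S3) for the two separators, the inserted round trips have weighted length at most

$$2\sum_{g\in X}q_g\,d(g,Z)\le4CA/\tau.$$

Calls at the same depth hold disjoint sets of links. The total weighted length therefore grows by a factor of at most $(1+4C/\tau)^h\le e^{\eta/2}\le1+\eta$. It starts at $\sum_ew_e\ell_e$ and ends at $\sum_e(w_e+b_e)\ell_e$, which proves (1). ∎

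The third lemma converts this weighted bound into a bound for every edge.

**Lemma 3.** *ASI makes $O(m\log(2m))$ iterations. Averaged over the iterations with weights proportional to $\alpha$, each $r_e$ is at most 3.*

*Proof.* With $\ell_e=p_e/w_e$, inequality (1) reads $\sum_ep_er_e\le\sum_ep_e$. An iteration thus multiplies $\sum_ep_e$ by at most $1+\alpha$. Since $1+t\ge2^t$ on $[0,1]$, at termination we have

$$2^{\sum\alpha r_e}\le p_e\le m\exp(\Gamma),$$

where the sum is over iterations. As $\Gamma\ge\ln m$, this gives $\sum\alpha r_e\le2\Gamma/\ln2<3\Gamma$.

In every iteration, either $\alpha=1$ or $\alpha r_e=1$ for some $e$. Hence there are at most $(3m+1)\Gamma$ iterations, and $\Gamma\le\lceil\log_2(2m)\rceil+1$. ∎

*Proof of Theorem 1.* By Lemma 3, the average overload of each edge $e$ is at most $3\eta w_e=\lambda\varepsilon w_e$. Averaging Lemma 1 over the iterations, the best recorded labeling satisfies

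$$\mathcal E(x)\le\mathcal E(y)+\lambda\varepsilon\sum_{e=uv}w_e\delta(y_u,y_v)\le\mathcal E(y)+\varepsilon\sum_{e=uv}c_e(y_u,y_v).$$

By Lemma 2, each dynamic program has polynomially many tables, each of size at most $L^{6C\tau}=n^{O(\log L/(\lambda\varepsilon))}$. The overloads are integer combinations of the input weights with polynomially bounded coefficients. Hence the $p_e$ keep polynomial bit length. ∎

The reroutings do not depend on the hitting costs, and Lemma 1 leaves the comparator's original labels unchanged. This lets us add global constraints.

**Corollary 1.** *Let $|\Sigma|=L$. Theorem 1 remains true among labelings with a prescribed number of vertices of each label, with an extra factor $n^{O(L)}$ in the running time. In particular, edge-weighted minimum bisection on planar graphs has a polynomial-time approximation scheme.*

*Proof.* Add the label counts of the original variables to the state of the dynamic program. Lemma 1 then holds among labelings with the prescribed counts, and the rest of the proof is unchanged. For a disconnected graph, compute a solution for every count vector in each component, and combine them by dynamic programming. Bisection is the two-label Potts model with zero hitting costs and equal counts. ∎

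Exchanging the roles of weights and lengths gives the embedding result. Its dependence on $n$ is optimal by [9].

**Corollary 2.** *Suppose $G$ satisfies Condition I and has arbitrary positive edge lengths. There is a distribution over graphs $H$ with $V\subseteq V(H)$ and treewidth $O(\log n/\varepsilon)$ such that, for all $u,v\in V$, we have $d_H(u,v)\ge d(u,v)$ and $\mathbb E\,d_H(u,v)\le(1+\varepsilon)d(u,v)$.*

*Proof.* Given a rerouting, let $H$ have one edge per link, with the length of that link. Then $d_H\ge d$. Let $\xi_e$ be the length of the unmarked part of the walk of $e$. Inequality (1) says that $\sum_ew_e\xi_e\le\eta\sum_ew_e\ell_e$.

Run the updates of Algorithm 2 with $\ell$ fixed, $\eta=\varepsilon/3$, $w_e=p_e/\ell_e$ and $r_e=\xi_e/(\eta\ell_e)$. Again $\sum_ep_er_e\le\sum_ep_e$, so the proof of Lemma 3 gives $\mathbb E\,\xi_e\le\varepsilon\ell_e$. Sum this along a shortest path from $u$ to $v$. ∎

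## 6 Anchored separators

It remains to construct the separators used by Split.

**Theorem 2.** *Under Condition I, there is a constant $C=C(k)$ such that, for all $\ell,q,\nu,\tau$, a pair $(X,Z)$ satisfying (S1)–(S3) can be found in deterministic polynomial time.*

Neither (S2) nor (S3) depends on $n$ or on the spread of the lengths. This is what makes ASI polynomial: the single logarithm in the bag size comes from the depth of the recursion.

Two cases are immediate. If $A=0$, take $X=E$ and any one anchor. If some vertex has $\nu$-mass above $1/2$, make it the only anchor and cut its edges. We exclude these cases from now on, and we set $\theta=A/\tau^2$.

### 6.1 An adaptive clock

Call a radius $r>0$ *cheap at $z$* if

$$r\cdot q(\partial B(z,r))\le\theta\qquad\text{and}\qquad\nu(B(z,r))\le1/2.$$

Sufficiently small radii are cheap, and radii above the diameter are not. The ball is constant for $r$ in each interval $(d_i,d_{i+1}]$ between consecutive distances from $z$. So there is a largest cheap radius $r(z)$, and it is easy to compute. Cutting out the *cheap ball* $B(z,r(z))$ and placing an anchor at $z$ adds at most $\theta$ to the sum in (S3).

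The depth of a vertex inside the cheap balls is

$$\rho(v)=\max_z\big(r(z)-d(z,v)\big).$$

This function is 1-Lipschitz, and $\rho(v)\ge r(v)>0$. For $e=uv$, put $\rho(e)=\min(\rho(u),\rho(v))$, and define the *clock length*

$$\tilde\ell_e=\min\big(1,\ \ell_e/\rho(e)\big).$$

The *scale* of $v$ is the integer power of two $s$ with $s/2<\rho(v)\le s$. For each $s$, choose a maximal set of vertices of scale $s$ whose pairwise distances are at least $13s$. Each chosen vertex $z$ is the center of a *cell* $B(z,13s)$ of scale $s$.

Every vertex lies in a cell of its own scale. Every cell is connected, and $\rho\le14s$ throughout a cell of scale $s$. We call the cell *heavy* if $\nu(B(z,6s))>1/2$, and *light* otherwise.

The next lemma counts the light cells at all scales together.

**Lemma 4.** *There are at most $20\tau^2$ light cells.*

*Proof.* Regard each edge $e$ as a segment of length $\ell_e$, and extend $d$ to the resulting space. Let $\mu$ be the measure with density $q_e$ on the segment $e$. Its total mass is $A$.

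Take a light cell with center $z$ and scale $s$. Since $r(z)\le\rho(z)\le s$, no radius $r\in(s,6s]$ is cheap at $z$. These balls have $\nu$-mass at most $1/2$, so $q(\partial B(z,r))>\theta/r$. The function $d(z,\cdot)$ is 1-Lipschitz along each segment. Hence, for $a\in\{s,3s\}$,

$$\mu\{y:a<d(z,y)<2a\}\ \ge\ \int_a^{2a}q(\partial B(z,r))\,dr\ \ge\ \theta\ln2.$$

Draw $2\tau^2$ independent points from $\mu/A$. Each of the two annuli is missed with probability at most $(1-\ln2/\tau^2)^{2\tau^2}\le1/4$. So there is a set $T$ of at most $2\tau^2$ points that meets both annuli for at least half of the light cells.

Order $T$ by farthest-first traversal [19]. Let $\gamma(y)$ be the distance from $y$ to the set of its predecessors, with $\gamma=\infty$ for the first point. For every $r>0$, each point of $T$ is at distance less than $r$ from some point with $\gamma\ge r$.

Consider a cell whose two annuli both meet $T$. The two sample points are more than $s$ apart. Taking $r=s/2$, we obtain two distinct points of $T$ with $\gamma\ge s/2$, both at distance less than $6.5s$ from $z$. The later of them has $s/2\le\gamma<13s$. Charge the cell to that point.

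A point can be charged at no more than five scales, since $s\in(\gamma/13,2\gamma]$. At each scale it is charged at most once, because centers are at least $13s$ apart. So half the number of light cells is at most $5|T|\le10\tau^2$. ∎

### 6.2 Synchronizing at a random phase

We next show that a typical reading of the clock can be cut using few anchors. Let $z_0$ be the center of a heavy cell of smallest scale, or any vertex if there is no heavy cell. We say that $Z$ *$K$-serves* a vertex $v$ if $d(v,Z)\le K\rho(v)$.

**Lemma 5.** *Let $U\subseteq V$, and let $\varphi:U\to\mathbb R$ satisfy $|\varphi(u)-\varphi(v)|\le\tilde\ell_{uv}$ on the edges of $G[U]$. Suppose $Z$ contains $z_0$ and $K$-serves an endpoint of each edge in $\partial U$. Let $X_t$ be the set of edges $uv$ of $G[U]$ with $\varphi(u)<t\le\varphi(v)$. Then there are sets $Z_t\subseteq V$ such that*

$$\int_{\mathbb R}|Z_t|\,dt\le1080\,\tau^2,\qquad\int_{\mathbb R}\sum_{e\in X_t}q_e\rho(e)\,dt\le A.\tag{2}$$

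*Furthermore, if $e\in X_t$ and $v$ is an endpoint of $e$ with $\rho(v)=\rho(e)$, then $Z\cup Z_t$ $(104+28K)$-serves $v$.*

*Proof.* An edge $e$ belongs to $X_t$ for a set of times of measure at most $\tilde\ell_e\le\ell_e/\rho(e)$. This gives the second bound in (2).

Call a light cell $D\subseteq U$ of scale $s$ *active at time $t$* if both of the following hold:

- $\min_D\varphi-1\le t\le\max_D\varphi+1$;
- no edge $e\in X_t$ with both ends in $D$ has $\rho(e)\le s/2$.

Let $Z_t$ be the set of centers of active cells.

Join a minimizer of $\varphi$ on $D$ to a maximizer by shortest paths through the center. This walk stays in $D$ and has length less than $26s$. For each $t\in(\min_D\varphi,\max_D\varphi]$, some edge of the walk lies in $X_t$. If $D$ is active, that edge has $\rho(e)>s/2$. So $D$ is active for a set of times of measure at most $2+26s/(s/2)=54$. Lemma 4 now gives the first bound in (2).

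Fix $t$, and let $v$ be as in the statement, with scale $s$. We prove by induction over the finitely many scales that

$$d(v,Z\cup Z_t)\le(52+14K)s.\tag{3}$$

Let $D$ be a cell of scale $s$ containing $v$, with center $z$. There are four cases.

1. *$D$ is not contained in $U$.* Since $D$ is connected and meets $U$, it contains both ends of an edge of $\partial U$. One of them is $K$-served, so $d(v,Z)\le26s+14Ks$.
2. *$D$ is heavy.* Two balls of $\nu$-mass above $1/2$ intersect, so $d(z,z_0)\le12s$. Hence $d(v,z_0)\le25s$.
3. *$D$ is active.* Then $d(v,Z_t)\le13s$.
4. *None of these holds.* Since $|t-\varphi(v)|\le1$, it is the second requirement for activity that fails. So $D$ contains an edge of $X_t$ whose endpoint $v'$ of smaller depth has scale at most $s/2$. We have $d(v,v')\le26s$, and induction bounds $d(v,Z\cup Z_t)$ by $26s+(52+14K)s/2$.

Each case gives (3), and the last cannot occur at the smallest scale. Since $s<2\rho(v)$, the lemma follows. ∎

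Two level cuts confine most of the mass to a band that lasts $\tau$ clock units. Within this band, a shortest path for the clock is covered by $2\tau$ cheap balls. We repeat this once for each path in Condition I.

*Proof of Theorem 2.* Apply Condition I with lengths $\tilde\ell$ and the vertex weights that define $\nu$. Start with $X=\emptyset$, $Z=\{z_0\}$ and $U_0=V$. Put $K_0=0$ and $K_j=104+28K_{j-1}$.

After round $j$, either we have stopped or we hold a set $U_j$ with the following properties:

- $U_j$ is connected and $\nu(U_j)>1/2$;
- $U_j$ is disjoint from $P_1,\dots,P_j$;
- $Z$ $K_j$-serves an endpoint of each edge of $\partial U_j$.

In round $j$, write $U=U_{j-1}$, so that $G[U]$ is a subgraph of $G_j$. If $U$ is disjoint from $P_j$, set $U_j=U$ and go to the next round. Otherwise, let $\varphi$ be the $\tilde\ell$-distance in $G_j$ from the first vertex of $P_j$. It is finite on $U$, and Lemma 5 applies.

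*Choosing the phase.* Let $M$ be the least value with $\nu\{v\in U:\varphi(v)\le M\}>1/2$. Draw $t$ uniformly from $(M-\tau,M]$. By (2) and Markov's inequality, with probability at least $1/3$,

$$|Z_t|+|Z_{t+\tau}|\le3240\,\tau,\qquad\sum_{e\in X_t\cup X_{t+\tau}}q_e\rho(e)\le3A/\tau.$$

Both left sides are step functions of $t$ with polynomially many breakpoints, so such a $t$ can be found deterministically. Add $X_t\cup X_{t+\tau}$ to $X$, and add $Z_t\cup Z_{t+\tau}$ to $Z$. By Lemma 5, the new edges contribute at most $3K_jA/\tau$ to (S3). The parts of $U$ where $\varphi<t$ and where $\varphi\ge t+\tau$ each have mass at most $1/2$.

*Covering the path.* Let $Q_j$ be the set of vertices of $P_j$ with $\varphi\in[t,t+\tau)$. Dividing this interval into half-open intervals of length $1/2$ splits $Q_j$ into at most $2\tau$ subpaths. Since $P_j$ is a shortest path in $G_j$, each subpath has clock length below $1/2$. In particular, $\ell_e=\tilde\ell_e\rho(e)$ on its edges.

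Take one such subpath, let $\Lambda$ be its $\ell$-length, and let $v$ be any of its vertices. Each of its edges has $\rho(e)\le\rho(v)+\Lambda$. Therefore $\Lambda<(\rho(v)+\Lambda)/2$, that is,

$$\Lambda<\rho(v).\tag{4}$$

Add one vertex $v$ of the subpath to $Z$. By (4), it 1-serves every vertex of the subpath. Next choose $z$ with $\rho(v)=r(z)-d(z,v)$. By (4) again, the subpath lies inside the cheap ball $B(z,r(z))$. Add $z$ to $Z$ and the boundary of this ball to $X$. Over all subpaths, this step uses at most $4\tau$ anchors and contributes at most $2\tau\theta=2A/\tau$ to (S3).

*Continuing.* Consider the subgraph induced by $\{v\in U:t\le\varphi(v)<t+\tau\}\setminus Q_j$. If it has no component of mass above $1/2$, stop. Otherwise let $U_j$ be that component, which is disjoint from $P_j$. An edge leaving $U_j$ leaves $U$, or belongs to $X_t\cup X_{t+\tau}$, or has an endpoint in $Q_j$. In each case it has a $K_j$-served endpoint, so the three properties are preserved. By Condition I, we stop no later than the round of the last path.

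Summing over the rounds gives

$$|Z|\le1+3244\,k\tau,\qquad\sum_{e\in X}q_e\,d(e,Z)\le k(3K_k+2)A/\tau.$$

This proves (S2) and (S3).

For (S1), suppose that a component $R$ of $G-X$ has mass above $1/2$. It cannot meet any $Q_j$, since it would then lie inside a cheap ball. Suppose $R\subseteq U_{j-1}$ and round $j$ is not skipped. The two level cuts and the choice of $M$ place $R$ inside the band of that round. As $R$ is connected and avoids $Q_j$, the set $U_j$ exists and contains $R$. By induction the procedure never stops, which is a contradiction. ∎

## 7 Concluding Remarks

We have shown that smoothness priors on planar graphs allow near-optimal MAP inference with no assumption on the hitting costs or the edge weights. The argument follows the pattern of synchronization on a time axis: pass through anchors, charge the detours to the comparator, and average. On a planar graph it also needs a clock adapted to the instance, together with a bound on the number of anchors that holds over all scales at once.

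Several questions remain. First, when $L$ grows with $n$ our scheme is only quasi-polynomial, and a polynomial-time scheme is open even for the Potts model. Second, the constants in our exponent are large, so ASI settles approximability but is not a practical solver. A running time of the form $g(L,\varepsilon)\cdot n^{O(1)}$ would need a different method, in view of the lower bound of [9]. Finally, it would be interesting to know whether anchors also help with marginal inference, where the anchor labels cannot simply be minimized out.
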